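\documentclass{acmart}
\usepackage[shortlabels]{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}

\newcommand{\At}{\mathsf{At}}
\newcommand{\XX}{\mathtt{X}}
\newcommand{\UU}{\mathrel{\mathtt{U}}}
\newcommand{\FF}{\mathtt{F}}
\newcommand{\GG}{\mathtt{G}}
\newcommand{\Dd}{\mathtt{D}}
\newcommand{\Pp}{\mathtt{P}}
\newcommand{\ooo}{\mathtt{ooo}}
\newcommand{\loss}{\mathtt{loss}}
\newcommand{\cor}{\mathtt{cor}}
\newcommand{\st}{\mathtt{st}}
\newcommand{\obs}{\mathtt{obs}}
\newcommand{\gen}{\mathsf{gen}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Some}{\mathsf{Some}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\HJ}{\mathsf{HJ}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\cell}{\mathsf{cell}}
\newcommand{\ctl}{\mathsf{at}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\dia}[1]{\langle #1\rangle}

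\begin{document}

\title{Weakest Surrogates and the Limits of Axiomatization in Noisy Runtime Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Working in their logic EDMon, Ferguson, Logan and Standefer found the weakest LTL surrogates of certain counting properties under boundedly many corruptions. We show that, over finitely many atoms, every LTL formula has a computable weakest LTL surrogate under every mutation that avoids five exceptional iterations, and that this fails for each of the five. The positive result extends to infinitely many atoms when the mutation does not use stutter. We also determine the complexity of validity. Over finitely many atoms and without unbounded pure reordering, it is \textsc{Tower}-complete. For the full language it is many-one equivalent to the $\omega$th hyperjump. So EDMon has no effective sound and complete axiomatization, even with infinitary rules.
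\end{abstract}

\maketitle

\section{Introduction}

A runtime monitor at the end of a noisy channel has to judge a trace it never sees. Its trigger condition $\phi$ concerns what was sent, and what arrives may have had entries lost, repeated, corrupted or reordered. The monitor therefore needs a \emph{surrogate}: a condition on the received trace that guarantees $\phi$ of the sent one. The surrogate should be as weak as possible, so that few alarms are missed. It should also be written in linear temporal logic (LTL), so that existing tools can read it.

Ferguson, Logan and Standefer \cite{FLS} make this problem precise in their logic EDMon, where noise is described by regular expressions called \emph{mutations}. They solve one case \cite[Theorems 18--21]{FLS}. For propositional $B$ and at most $l$ corruptions, the weakest LTL surrogate for `$B$ at least $k$ times' is `$B$ at least $k+l$ times', and there is a dual result for the negations. They also express monitorability, liveness and immunity through EDMon-validity and satisfiability, give a sound list of axioms, and suggest that a complete list is probably unattainable \cite[\S4]{FLS}. This leaves two questions:
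\begin{itemize}
\item Under what noise does every LTL formula have a weakest LTL surrogate, and can it be computed?
\item How hard is validity, and for which parts of the language can it be decided?
\end{itemize}
We approach both through the Kleene star. A starred mutation can denote only finitely many different relations, and we determine exactly which of these cause trouble for each question.

\subsection{Comparison With Prior Work}

The closest work is \cite{FLS}, which contains no general existence theorem for LTL surrogates and no complexity analysis. Its mutations follow Kauffman, Havelund and Fischmeister \cite{KHF}, who give an algorithm for testing whether an $\omega$-regular property is immune to a mutation. Surrogates address the properties that fail such a test.

Some closure properties that we use are classical. The subword closure of a language is regular \cite{Haines}, and there are automaton constructions for adding and removing stutter \cite{MD,PPRT}. Deciding a logic by pushing regular languages through rational relations is also an established method; see \cite{KS,KZ} for the subword order. In our setting reordering produces relations that are not rational. We also need to preserve LTL-definability, which even unbounded stutter fails to do.

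Zetzsche, Kuske and Lohrey \cite{ZKL} show that Boolean operations and arbitrary rational transductions generate the arithmetical hierarchy from any nonregular language. Our hardness result is similar in spirit, but it has only two mutations and one atom to work with, and it uses the infinite suffix to go well beyond arithmetic. Its proof borrows three ideas: testing counters by counting events along a trace, as in Counting CTL \cite{LMP}; coding configurations by products of primes \cite{Minsky,Conway}; and expressing a function quantifier by recurrence \cite{Harel}.

\subsection{Contributions}

Call a mutation \emph{tame} if none of its starred subterms amounts to one of
\[
\st^*,\qquad (\st^-)^*,\qquad (\st\cup\st^-)^*,\qquad \cor^*,\qquad \ooo^*.
\]
Every mutation without stars is tame. So are $\loss^*$, $(\loss\cup\ooo)^*$ and $(\loss\cup\cor\cup\st)^*$. Our main result is the first of the following.
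\begin{itemize}
\item Over any finite nonempty set of atoms, every LTL formula has a computable weakest LTL surrogate under every tame mutation, and this is false for each of the five stars above. In the absence of $\ooo^*$, it is decidable whether a given formula has one (Theorem~\ref{main}).
\item Over infinitely many atoms, the existence result holds for tame mutations that do not use $\st$, and it fails for $\st$ (Theorem~\ref{infinite}). The positive half includes the setting of the case study in \cite{FLS}.
\item Over finitely many atoms, LTL reports from any finite number of tame channels have a computable strongest LTL consequence (Corollary~\ref{channels}).
\item Over any finite nonempty set of atoms, validity is \textsc{Tower}-complete in the absence of $\ooo^*$ (Theorem~\ref{tower}).
\item Validity for the full language is many-one equivalent to the $\omega$th hyperjump, whether there is one atom or infinitely many. Each nesting of the epistemic modal adds exactly one hyperjump (Theorem~\ref{degree}). In particular, the doubt about axiomatization in \cite{FLS} is justified.
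\end{itemize}

\section{Syntax and Semantics}

We first collect background facts and recall EDMon. We then work out what its stars can do to a language.

\subsection{Preliminaries}

Concatenation is written by juxtaposition, and exponents on words denote repetition. The number of occurrences of $x$ in $s$ is $|s|_x$. A word $uv^\omega$ is \emph{ultimately periodic}. Relations compose from left to right, and $R(K)$ is the image of $K$ under $R$. FO is first-order logic on words, with $<$ and letter predicates. We use these facts about finite alphabets.
\begin{enumerate}[({F}1)]
\item LTL formulas translate into B\"uchi automata. This translation, Boolean operations and emptiness tests take elementary time. Two $\omega$-regular sets with the same ultimately periodic members are equal \cite{DG,Thomas}. Rational relations are closed under converse and composition, and a product with a transducer computes the image of a regular language \cite{Berstel}.
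\item A language of finite words is star-free iff it is FO-definable iff a finite aperiodic monoid recognizes it. A set of infinite words is LTL-definable iff it is FO-definable. If $K$ is star-free and $P$ is LTL-definable, then $KP$ is LTL-definable. One can decide whether the language of a B\"uchi automaton is LTL-definable, and compute a defining formula if so. See \cite{DG} for these results, which go back to Sch\"utzenberger, McNaughton and Papert, Kamp, Thomas and Perrin.
\item Agreement on FO sentences of quantifier rank at most $r$, written $\equiv_r$, has finitely many classes, each FO-definable. It is compatible with concatenation, and $v^j\equiv_r v^{j+1}$ for large $j$ \cite{Thomas}. So the truth value of an LTL formula on $v^j\rho$ is eventually constant in $j$.
\end{enumerate}

\begin{lemma}\label{easy}
Over a finite alphabet, each singleton $\{uv^\omega\}$ is LTL-definable. If $w$ is nonempty and not a power of a shorter word, then $w^*$ is star-free.
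\end{lemma}
\begin{proof}
For the first claim, specify the first $|uv|$ letters and say that each letter after $u$ recurs $|v|$ positions later. For the second, a word is in $w^+$ iff it begins and ends with $w$ and any two of its letters at distance $|w|$ agree. This is because $w$ occurs in $ww$ only as a prefix and as a suffix. The condition is first-order.
\end{proof}

\subsection{The Logic}

Let $\At$ be a countably infinite set of atoms. Throughout, $S$ is either $\At$ or a finite nonempty subset of it, and $\Sigma=2^S$. We call members of $\Sigma$ \emph{letters} and members of $\Sigma^\omega$ \emph{traces}. LTL formulas $\phi$, mutations $\mu$ and EDMon formulas $A$ over $S$ are given by
\begin{align*}
\phi &:= p\in S\mid\neg\phi\mid\phi\lor\phi\mid\XX\phi\mid\phi\UU\phi\\
\mu &:= \loss\mid\st\mid\cor\mid\ooo\mid\mu\cup\mu\mid\mu;\mu\mid\mu^-\mid\mu^*\\
A &:= \phi\mid\neg A\mid A\lor A\mid\Dd A\mid\dia{\mu}A\mid\dia{\obs}A\mid\dia{\obs^*}A.
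\end{align*}
Boxes are the duals of diamonds, $\Pp$ is the dual of $\Dd$, and $\FF$ and $\GG$ are as usual. The LTL formula $\FF^{\geq k}\phi$ says that $\phi$ holds at $k$ or more positions. We write $\mu^l$ for an $l$-fold composition and $L(\phi)$ for the set of traces satisfying $\phi$.

Each mutation denotes a relation $\widehat\mu$ on $\Sigma^*$. An atomic mutation either leaves a word alone or rewrites one factor, where $x$ and $y$ are any letters:
\[
\loss: x\mapsto\varepsilon,\qquad \st: x\mapsto xx,\qquad \cor: x\mapsto y,\qquad \ooo: xy\mapsto yx.
\]
The four constructors denote union, composition, converse and reflexive transitive closure.

A \emph{point} is a pair $\dia{s,\sigma}\in\Sigma^*\times\Sigma^\omega$. Its trace is $s\sigma$, and its prefix $s$ is the part already transmitted. The Boolean clauses are classical, and the others are as follows:
\begin{itemize}
\item $s,\sigma\vDash\phi$ iff $s\sigma\in L(\phi)$.
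\item $s,\sigma\vDash\Dd A$ iff $s,\tau\vDash A$ for every $\tau\in\Sigma^\omega$.
\item $s,\sigma\vDash\dia\mu A$ iff $t,\sigma\vDash A$ for some $t$ with $\dia{s,t}\in\widehat\mu$.
\item $s,\sigma\vDash\dia{\obs^*}A$ iff $su,\tau\vDash A$ for some factorization $\sigma=u\tau$. For $\dia\obs A$ we require $|u|=1$.
\end{itemize}
This agrees with the original semantics by \cite[Lemmas 7, 8, 11 and Corollary 10]{FLS}. A formula is \emph{$S$-valid} if it holds at every point, and \emph{EDMon-valid} if it is $\At$-valid.

\subsection{Understanding the Stars}

The \emph{generators} are $\loss$, $\loss^-$, $\st$, $\st^-$, $\cor$ and $\ooo$. Converse can be pushed through the other constructors, and $\widehat\cor$ and $\widehat\ooo$ are symmetric. So any mutation $\mu$ can be rewritten using generators, union, composition and star. Let $\gen(\mu)$ be the set of generators that then occur. For a set $G$ of generators, put $R_G=(\bigcup_{g\in G}\widehat g)^*$.

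\begin{lemma}\label{collapse}
For every mutation $\mu$, $\widehat{\mu^*}=R_{\gen(\mu)}$.
\end{lemma}
\begin{proof}
All mutations denote reflexive relations, so a composition contains both its factors. Induction on the rewritten form of $\mu$ therefore gives $\widehat g\subseteq\widehat\mu\subseteq R_{\gen(\mu)}$ for each $g\in\gen(\mu)$. Now take reflexive transitive closures.
\end{proof}

A \emph{star} is a mutation $\nu^*$, and its \emph{type} is $\gen(\nu)$. We do not count $\obs^*$ as a star. A star is \emph{exceptional} if its type is included in $\{\st,\st^-\}$ or in $\{\cor,\ooo\}$. It is a \emph{scramble} if its type is $\{\ooo\}$. Since two corruptions can perform a swap, the exceptional stars denote just the five relations listed in the introduction.

A mutation or formula is \emph{tame} if it contains no exceptional star, and \emph{scramble-free} if it contains no scramble. Tame implies scramble-free, and both classes of mutations are closed under converse.

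For the rest of this section $S$ is finite.

\begin{lemma}\label{rational}
If $\ooo\notin G$ or $\cor\in G$, then $R_G$ is a rational relation.
\end{lemma}
\begin{proof}
Let $H=G\setminus\{\cor,\ooo\}$. We have $\widehat{\st^-}\subseteq\widehat\loss$ and $\widehat\st\subseteq\widehat{\loss^-}$. So, up to converse, $R_H$ is the identity or one of the following:
\begin{itemize}
\item $R_{\{\loss\}}$, $R_{\{\st\}}$ or $R_{\{\loss,\st\}}$. These replace each occurrence of a letter $x$ by a member of $\{x,\varepsilon\}$, $x^+$ or $x^*$, respectively.
\item $R_{\{\st,\st^-\}}$. This equals $R_{\{\st^-\}}\circ R_{\{\st\}}$, since related words become equal when each maximal block of equal letters is reduced to one letter.
\item $R_{\{\loss,\loss^-\}}$, which is the universal relation.
\end{itemize}
All are rational, which settles the case $G=H$.

Suppose $\cor\in G$, and fix a letter $x$. The map $s\mapsto x^{|s|}$ sends $H$-steps to $H$-steps, and sends $\cor$-steps and $\ooo$-steps to equalities. The relation $R_{\{\cor\}}$ is equality of length, which is rational. It follows that $R_G=R_{\{\cor\}}\circ R_H\circ R_{\{\cor\}}$ is rational too.
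\end{proof}

Unbounded reordering does not preserve regularity. It does so, however, as soon as it is mixed with a generator that changes length.

\begin{lemma}\label{threshold}
Suppose $\ooo\in G$, $\cor\notin G$ and $G\neq\{\ooo\}$. If a finite automaton accepts $K$, then an automaton for $R_G(K)$ can be computed in elementary time.
\end{lemma}
\begin{proof}
Let $\preceq$ be the least preorder on $\NN$ such that
\begin{itemize}
\item $m\preceq m+1$ if $\loss^-\in G$, or if $\st\in G$ and $m\geq1$ (\emph{upward} moves);
\item $m+1\preceq m$ if $\loss\in G$, or if $\st^-\in G$ and $m\geq1$ (\emph{downward} moves).
\end{itemize}
A $G$-step changes at most one letter count, and does so by one of these moves. Conversely, $R_G$ contains all permutations, and each move can be made once equal letters have been brought together. Hence
\begin{equation}\label{counts}
\dia{s,t}\in R_G\quad\text{iff}\quad |s|_x\preceq|t|_x\text{ for all }x\in\Sigma.
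\end{equation}

Let the automaton have $n$ states, and put $N=n(|\Sigma|+1)$. Suppose $s\in K$, $\dia{s,t}\in R_G$, and $\min(|t|_x,N)=\min(|t'|_x,N)$ for all $x$. We claim that $t'\in R_G(K)$.

If there are moves of both kinds, any two positive numbers are related by $\preceq$. So $\dia{t,t'}\in R_G$.

Suppose there are only upward moves. Mark one occurrence of each letter of $s$, and cut loops out of an accepting run inside the unmarked stretches. There are at most $|\Sigma|+1$ stretches, and each ends up shorter than $n$. This gives a subword $s'\in K$ of $s$ with the same set of letters and with $|s'|<N$. If $x$ occurs in $s$, then $1\leq|s'|_x\leq\min(|t|_x,N)\leq|t'|_x$. If it does not, then either $|t|_x=|t'|_x=0$ or $\loss^-\in G$. In each case $|s'|_x\preceq|t'|_x$.

Suppose there are only downward moves. Whenever $|t|_x\geq N$ we have $|s|_x>n$, so an accepting run has a loop that reads an $x$. Pumping such loops gives $s'\in K$ with the same set of letters as $s$, no smaller counts, and $|s'|_x\geq|t'|_x\geq1$ for all these $x$. So $|s'|_x\preceq|t'|_x$ for these letters. For the others, $|s'|_x\preceq|s|_x\preceq|t|_x=|t'|_x$. This proves the claim.

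Thus an automaton that counts each letter up to $N$ accepts $R_G(K)$. By (\ref{counts}), a state $(n_x)_{x\in\Sigma}$ is accepting iff $K$ meets $\{s:|s|_x\preceq n_x\text{ for all }x\}$. Each of these conditions confines $|s|_x$ to an interval with endpoints in $\{0,1,n_x,\infty\}$, so this is an emptiness test for a regular language.
\end{proof}

\begin{lemma}\label{images}
If $\mu$ is scramble-free and $K$ is regular, then $\widehat\mu(K)$ is regular. An automaton for it is obtained by $O(|\mu|)$ constructions, each elementary in $|\Sigma|$ and the size of its input. If $\mu$ is tame and $K$ is star-free, then $\widehat\mu(K)$ is star-free.
\end{lemma}
\begin{proof}
The claims are preserved by union and composition. By Lemma~\ref{collapse}, it is enough to treat generators and the relations $R_G$.

Let $K$ be recognized by a morphism $h$ into a finite monoid, chosen aperiodic if $K$ is star-free. A generator $g$ is given by finitely many rules $u\mapsto v$, and
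\[
\widehat g(K)=K\cup\bigcup h^{-1}(m)\,v\,h^{-1}(m'),
\]
where the union is over the rules and over all $m,m'$ with $m\,h(u)\,m'\in h(K)$. This is regular, and by (F2) it is star-free if $K$ is.

For $G\neq\{\ooo\}$, the language $K'=R_G(K)$ is regular by Lemmas~\ref{rational} and~\ref{threshold}, whose constructions are elementary. Now suppose $G$ is not an exceptional type. Then it contains $\loss$ or $\loss^-$, or else it meets both $\{\st,\st^-\}$ and $\{\cor,\ooo\}$. We claim that one of $R_G$ and its converse contains every pair
\[
\dia{uv^jw,\;uv^{j+1}w}\qquad(u,v,w\in\Sigma^*,\ j\geq1).
\]
With $\loss^-$ we insert a copy of $v$. With $\st$ and either $\cor$ or $\ooo$, we duplicate each letter of one copy of $v$ and then permute. The remaining cases are the converses of these.

Since $K'$ is closed under $R_G$, membership of $uv^jw$ in $K'$ is monotone in $j\geq1$. If the syntactic monoid of $K'$ has $n$ elements, membership is also periodic for $j\geq n$, so it is constant there. As $u$ and $w$ were arbitrary, $v^n$ and $v^{n+1}$ are syntactically equivalent. The monoid is therefore aperiodic, and $K'$ is star-free.
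\end{proof}

\section{Weakest Surrogates}

Let $\phi$ be an LTL formula over $S$. A \emph{$\mu$-surrogate} for $\phi$ is an LTL formula $\psi$ over $S$ such that $\dia\mu\psi\to\phi$ is $S$-valid. It is \emph{weakest} if $L(\chi)\subseteq L(\psi)$ for every $\mu$-surrogate $\chi$ for $\phi$.

As observed in \cite[\S2.5]{FLS}, $\psi$ is a surrogate iff $\psi\to[\mu^-]\phi$ is valid. But $[\mu^-]\phi$ need not be equivalent to any LTL formula, because its truth can depend on where the prefix ends. For instance, $[\cor^-]\FF p$ holds at $\dia{\varepsilon,\{p\}\emptyset^\omega}$ and fails at $\dia{\{p\},\emptyset^\omega}$. So we quantify over the ways of splitting a trace:
\[
\Some(A)=\{s\sigma: s,\sigma\vDash A\},\qquad \All(A)=\Sigma^\omega\setminus\Some(\neg A).
\]
Then $A\to\psi$ is valid iff $\Some(A)\subseteq L(\psi)$, and
\begin{equation}\label{criterion}
\psi\text{ is a $\mu$-surrogate for }\phi\quad\text{iff}\quad L(\psi)\subseteq\All([\mu^-]\phi).
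\end{equation}

\subsection{From EDMon to LTL}

Represent a point by its trace, with a flag on each position of the prefix. This is an infinite word over $\Sigma\times\{0,1\}$. Let $\|A\|$ be the set of words representing points where $A$ holds.

\begin{lemma}\label{automata}
Let $S$ be finite. If $A$ is scramble-free, a B\"uchi automaton for $\|A\|$ can be computed in time bounded by a tower of exponentials of height $O(|A|+|S|)$. If $A$ is tame, $\|A\|$ is FO-definable.
\end{lemma}
\begin{proof}
By induction on $A$. Write $Z(x)$ for `position $x$ is flagged'. The words that represent points are defined by $\exists z\forall x(Z(x)\leftrightarrow x<z)$, and we always intersect with this set. The LTL and Boolean cases follow from (F1) and (F2).

For $\dia\obs B$ and $\dia{\obs^*}B$, an automaton extends the flags by one position, or by a guessed finite number of positions, and runs the automaton for $B$ on the result. If the sentence $\beta$ defines $\|B\|$, the corresponding sentences are
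\[
\beta[Z(x):=\forall y(y<x\to Z(y))]\qquad\text{and}\qquad\exists z\big(\neg Z(z)\land\beta[Z(x):=x<z]\big).
\]

For the other modals, write the set of points satisfying $B$ as a finite union $\bigcup_iK_i\times P_i$. Given an automaton for $\|B\|$, let $i$ range over its states. Take $K_i$ to be the prefixes that, when flagged, can lead to $i$, and $P_i$ the suffixes that, when unflagged, are accepted from $i$. Given instead an FO definition of rank $r$, (F3) lets us take the $K_i$ and $P_i$ to be $\equiv_r$-classes. Now $\Pp B$ and $\dia\mu B$ hold exactly on
\[
\bigcup_{P_i\neq\emptyset}K_i\times\Sigma^\omega\qquad\text{and}\qquad\bigcup_i\widehat{\mu^-}(K_i)\times P_i,
\]
respectively. Lemma~\ref{images} and closure under concatenation and union give both claims for these formulas, and $\Dd B$ is equivalent to $\neg\Pp\neg B$. In total we have performed $O(|A|)$ elementary constructions.
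\end{proof}

Passing to infinitely many atoms takes some care. The generator $\st^-$ compares two letters, so it can detect atoms that a formula never mentions. Call $A$ \emph{blind} if $\st^-\notin\gen(\mu)$ for every modal $\dia\mu$ in $A$. For $T\subseteq\At$, let $s|_T$ be the result of intersecting each letter of $s$ with $T$.

\begin{lemma}\label{blind}
If $A$ is a blind formula over $T$, then $s,\sigma\vDash A$ over $\At$ iff $s|_T,\sigma|_T\vDash A$ over $T$.
\end{lemma}
\begin{proof}
For each generator $g$, restriction sends $g$-steps to $g$-steps. If $g\neq\st^-$, every $g$-step from $s|_T$ is also the restriction of a $g$-step from $s$: perform the same operation at the same position. Both properties pass to unions, compositions and stars. Restriction also commutes with observation and is surjective on suffixes. The result follows by induction on $A$.
\end{proof}

\begin{theorem}\label{approx}
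Let $A$ be tame, and suppose that $S$ is finite or $A$ is blind. Then one can compute LTL formulas defining $\Some(A)$ and $\All(A)$.
\end{theorem}
\begin{proof}
It suffices to treat $\Some(A)$. Let $S$ be finite. Erasing the flags in the automaton of Lemma~\ref{automata} gives an automaton for $\Some(A)$. If $\alpha$ is an FO definition of $\|A\|$, then $\exists z\,\alpha[Z(x):=x<z]$ defines $\Some(A)$. So (F2) computes an LTL formula from the automaton.

If $S=\At$, do this over the finite set of atoms of $A$. By Lemma~\ref{blind}, the same formula works over $\At$.
\end{proof}

\subsection{The Surrogate Theorem}

\begin{theorem}\label{main}
Let $S$ be finite and nonempty.
\begin{enumerate}[(a)]
\item If $\mu$ is tame, every LTL formula $\phi$ has a weakest $\mu$-surrogate, computable from $S$, $\mu$ and $\phi$.
\item Given $\phi$ and a scramble-free $\mu$, one can decide whether $\phi$ has a weakest $\mu$-surrogate, and compute one if it does.
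\item If $\mu$ is an exceptional star, some LTL formula has no weakest $\mu$-surrogate.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $W=\All([\mu^-]\phi)$. By (\ref{criterion}), any LTL formula defining $W$ is a weakest surrogate. So (a) follows from Theorem~\ref{approx}.

Conversely, suppose $\psi$ is a weakest surrogate. Then $L(\psi)\subseteq W$. For each ultimately periodic $\rho\in W$, the formula defining $\{\rho\}$ in Lemma~\ref{easy} is a surrogate, so $\rho\in L(\psi)$. Thus $L(\psi)$ and $W$ have the same ultimately periodic members.

For (b), Lemma~\ref{automata} yields an automaton for $W$, by erasing flags and complementing. By (F1) and the last paragraph, a weakest surrogate exists iff $W$ is LTL-definable. Now apply (F2).

For (c), let $G$ be the type of $\mu$ and fix distinct letters $a,b$. We take $\phi$ to define the complement of a set $Q$, which will be LTL-definable by Lemma~\ref{easy} and (F2). A trace then lies outside $W$ iff it results from mutating a prefix of a member of $Q$. In each case we give ultimately periodic traces $\rho_j=v^j\rho$ that lie outside $W$ exactly when $j$ is even. By (F3), no LTL formula agrees with $W$ on all of them, so there is no weakest surrogate.
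\begin{itemize}
\item If $G\subseteq\{\st,\st^-\}$, let $Q=(abaab)^*b^\omega$. Take $\rho_j=(aab)^jb^\omega$ if $\st\in G$, and $\rho_j=(ab)^jb^\omega$ otherwise. Members of $Q$ have an even number of maximal blocks of $a$'s, and $\mu$ preserves this number. So $\rho_j\in W$ for odd $j$. For even $j$, we obtain $\rho_j$ from $(abaab)^{j/2}b^\omega$ by lengthening the short blocks or shortening the long ones.
\item If $\cor\in G$, let $Q=\{(ab)^\omega\}$ and $\rho_j=a^j(ab)^\omega$. This trace differs from $(ab)^\omega$ in finitely many positions iff $j$ is even.
\item If $G=\{\ooo\}$, let $Q=(aab)^*b^\omega$ and $\rho_j=a^jb^\omega$. This is a finite rearrangement of a member of $Q$ iff $j$ is even.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{infinite}
Let $S=\At$. If $\mu$ is tame and $\st\notin\gen(\mu)$, then every LTL formula has a computable weakest $\mu$-surrogate. On the other hand, $\XX p$ has no weakest $\st$-surrogate.
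\end{theorem}
\begin{proof}
Under the hypotheses, $[\mu^-]\phi$ is tame and blind. So Theorem~\ref{approx} and (\ref{criterion}) give the first claim.

Suppose $\psi$ is a weakest $\st$-surrogate for $\XX p$, and choose an atom $q\neq p$ not in $\psi$. If the first two letters of a trace differ, undoing a stutter cannot change its second letter. So $\XX p\land q\land\XX\neg q$ is a surrogate, and hence $\{p,q\}\{p\}\emptyset^\omega$ satisfies $\psi$. Since $q$ is not in $\psi$, so does $\{p\}\{p\}\emptyset^\omega$. But this trace arises by a stutter from $\{p\}\emptyset^\omega$, where $\XX p$ fails.
\end{proof}

\noindent\textit{Examples:} The case study of \cite{FLS} evaluates the surrogates of Theorem~\ref{infinite} for $\mu=\cor^l$ and counting formulas. For another instance, take $\phi=\FF(p\land\XX q)$. Inserting a letter breaks at most one occurrence of $p\land\XX q$, and inserting $\emptyset$ can break any chosen occurrence without creating a new one. So the weakest $\loss^l$-surrogate is $\FF^{\geq l+1}(p\land\XX q)$, and the weakest $\loss^*$-surrogate is $\GG\FF(p\land\XX q)$.

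\subsection{Combining Channels}

Theorem 22 of \cite{FLS} draws an LTL conclusion from particular reports on a reordering channel and a corrupting channel. Theorem~\ref{approx} supplies the best conclusion from arbitrary reports.

\begin{coro}\label{channels}
Let $\mu_1,\dots,\mu_n$ be tame and let $\psi_1,\dots,\psi_n$ be LTL formulas. Suppose that $S$ is finite or that no $\gen(\mu_i)$ contains $\st^-$. One can compute an LTL formula $\chi$ such that, for all LTL formulas $\phi$, the formula $(\bigwedge_i\dia{\mu_i}\psi_i)\to\phi$ is $S$-valid iff $\chi\to\phi$ is.
\end{coro}
\begin{proof}
Let $\chi$ define $\Some(\bigwedge_i\dia{\mu_i}\psi_i)$.
\end{proof}

\section{The EDMon Validities}

Of the five exceptional stars, only the scramble destroys decidability over finitely many atoms. Both lower bounds in this section use a single atom $p\in S$. The \emph{pattern} of a word is obtained by writing $a$ for each letter that contains $p$ and $b$ for each letter that does not. The pattern of a point is that of its trace. A $\cor$-step changes the pattern in at most one position, which must lie in the prefix, and any such change is possible.

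\subsection{Without Scrambles}

\textsc{Tower} is the class of problems decidable in time bounded by a tower of exponentials of elementary height. Hardness is under elementary reductions. Satisfiability of FO sentences over nonempty finite binary words is \textsc{Tower}-hard. This follows from the hardness of equivalence for star-free expressions, which translate directly into FO; see \cite{Stockmeyer} and \cite[\S3.1]{Schmitz}.

\begin{theorem}\label{tower}
For each finite nonempty $S$, $S$-validity of scramble-free formulas is \textsc{Tower}-complete. So is EDMon-validity of blind scramble-free formulas. Hardness holds when $\cor$ is the only mutation.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemmas~\ref{automata} and~\ref{blind}.

For hardness, take a prenex sentence $Q_1x_1\dots Q_kx_k\,\beta$ about words over $\{a,b\}$. A \emph{cell} is a word
\[
bb\,a\,c_1\,a\,c_2\cdots a\,c_{k+1}\,a\qquad(c_i\in\{a,b\}).
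\]
It \emph{carries mark $i$} if $c_i=b$. Marks $1,\dots,k$ will locate the variables, and the letters $c_{k+1}$ will spell a word. Let the LTL formula $\cell$ say that a cell begins at the current position, and put
\[
m_i=\cell\land\XX^{2i+1}\neg p,\qquad \ok=\cell\land\GG\big(\cell\to\XX^{2k+5}(\cell\lor\GG p)\big).
\]
In a sequence of cells, $bb$ occurs only at the start of a cell. So $\ok$ defines the patterns made of a nonempty finite sequence of cells followed by $a^\omega$, together with the infinite sequences of cells. Put $\ok'=\ok\land\FF\GG p$, which excludes the latter. Two $\ok'$-patterns with different numbers of cells differ in at least two positions. Hence a corruption between $\ok'$-patterns can only change one mark of one cell.

Obtain $A_{k+1}$ from $\beta$ by translating $x_i<x_j$ as $\FF(m_i\land\XX\FF m_j)$, $x_i=x_j$ as $\FF(m_i\land m_j)$, `$x_i$ has letter $b$' as $\FF(m_i\land m_{k+1})$, and `$x_i$ has letter $a$' as the negation of that. For $i\leq k$, let
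\[
A_i=\dia\cor(\ok'\land\FF m_i\land A_{i+1})\quad\text{or}\quad A_i=[\cor]\big((\ok'\land\FF m_i)\to A_{i+1}\big),
\]
according as $Q_i$ is $\exists$ or $\forall$.

Consider a point satisfying $\ok'$ whose cells all lie in the prefix. Suppose marks $1,\dots,i-1$ occur once each and marks $i,\dots,k$ do not occur. For $i\leq k$, the corruptions that make $\ok'\land\FF m_i$ true are exactly those that put mark $i$ on one cell. By downward induction, $A_i$ holds at such a point iff the spelled word satisfies $Q_ix_i\dots Q_kx_k\,\beta$ under the marked assignment. So the sentence is satisfiable iff
\[
\ok'\land\bigwedge_{i\leq k}\neg\FF m_i\land[\obs^*]A_1
\]
is satisfiable. For one direction, choose a prefix that contains all the cells; for the other, observe until it does. Since \textsc{Tower} is closed under complement, the result follows.
\end{proof}

\subsection{Counting With a Scramble}

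A scramble preserves nothing about the prefix except its letter counts. To use these counts we need to recognize where the prefix ends. We do so by testing which positions can still be corrupted.

Fix $N\geq1$. Call a word over $\{a,b\}$ \emph{short-blocked} if it has no factor $a^{N+1}$ or $b^{N+1}$, and let $K_0$ be the star-free language of all such words. Put $\ell=2N+2$ and $z=a^\ell b^\ell a$.

\begin{lemma}\label{rigid}
If $u,u'\in K_0$ and the infinite words $uz\rho$ and $u'z\rho'$ differ in at most one position, then $|u|=|u'|$.
\end{lemma}
\begin{proof}
Suppose $d=|u'|-|u|>0$. If $d\geq\ell$, the initial $a^\ell$ of the $z$ in the first word lies opposite a factor of $u'$. Each half of that factor contains a $b$, giving two differences. If $d<\ell$, then at positions $|u|+\ell+1$ and $|u|+2\ell+1$ the first word has $b$ and $a$, while the second has $a$ and $b$.
\end{proof}

Let $\Psi(s)\in\NN^2$ count the $a$'s and the $b$'s in the pattern of $s$, and use the same notation for words over $\{a,b\}$. Put $\pos(s)=\Psi(s)-\Psi(za)$.

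\begin{lemma}\label{test}
Given a star-free $K\subseteq K_0$ and $w\in\{a,b\}^*$, one can compute a formula $\theta[K,w]$ that holds at $\dia{s,\sigma}$ iff $\pos(s)\in\Psi(K)$ and the pattern of $\sigma$ begins with $w$. Its only nontemporal modals are $\dia\cor$ and $\dia{\ooo^*}$.
\end{lemma}
\begin{proof}
By (F2), there is an LTL formula $\lambda[K,w]$ saying that the pattern lies in $Kzw\{a,b\}^\omega$. For $j\in\{0,1\}$ put
\[
I_j=\dia\cor\lambda[K_0,a^ja]\land\dia\cor\lambda[K_0,a^jb].
\]
Consider a point $\dia{s,\sigma}$ whose pattern begins with $uza$, where $u\in K_0$, and let $n=|uz|+j+1$. We claim that $I_j$ holds iff $|s|\geq n$.

If $|s|\geq n$, a corruption can give position $n$ either value, so $I_j$ holds. Conversely, suppose $I_j$ holds. By Lemma~\ref{rigid}, the witnesses for the two conjuncts have $z$ in the same place as the original pattern. So they disagree at position $n$, which must therefore lie in the prefix.

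It follows that $\lambda[K,aw]\land I_0\land\neg I_1$ holds iff the pattern of $s$ is in $Kza$ and the pattern of $\sigma$ begins with $w$. Permuting $s$ produces exactly the patterns with counts $\Psi(s)$. So we may take
\[
\theta[K,w]=\dia{\ooo^*}\big(\lambda[K,aw]\land I_0\land\neg I_1\big).\qedhere
\]
\end{proof}

We abbreviate $\theta[K,\varepsilon]$ to $\theta[K]$.

\subsection{Simulating Counter Machines}

A \emph{counter machine} has finitely many control states, counters over $\NN$, and transitions. A transition goes from a state $q$ to a state $q'$. It does nothing else, or increments a counter, or decrements a positive counter, or tests that a counter is zero. Machines may be nondeterministic.

Fix a machine. Assign distinct primes $\pi_q$ to its states and $\pi_i$ to its counters. Let $M$ be their product, and choose a prime $\pi>M$. A \emph{code} of the configuration with state $q$ and counter values $c_i$ is any number
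\[
\pi^j\,\pi_q\prod_i\pi_i^{c_i}\qquad(j\geq0).
\]
The \emph{ratio} $r$ of a transition from $q$ to $q'$ is $\pi\pi_{q'}/\pi_q$, multiplied by $\pi_i$ if it increments counter $i$ and divided by $\pi_i$ if it decrements it. The factor $\pi$ ensures that $r>1$. Also, $rM$ is an integer.

The transition \emph{applies} to $n\geq1$ if $\pi_q\mid n$, and moreover $\pi_i\mid n$ for a decrement of $i$, or $\pi_i\nmid n$ for a zero test of $i$. In that case $rn$ is an integer, and we write $n\Rightarrow rn$. Applicability depends only on $n$ modulo $M$. If $n$ codes a configuration, the $\Rightarrow$-sequences from $n$ code exactly the runs from that configuration.

Take $N$ in the previous subsection to be the largest of the numbers $rM$. Define
\[
K_{=}=(ab)^+,\qquad K_q=(a^{\pi_q}b^{\pi_q})^+,\qquad K_{\Rightarrow}=\bigcup a^{rn}b^n(a^{rM}b^M)^*.
\]
The union ranges over the transitions, with $r$ the ratio, and over the $n\in\{1,\dots,M\}$ to which the transition applies. These languages are included in $K_0$, and they are star-free by Lemma~\ref{easy}. We have $\Psi(K_\Rightarrow)=\{(n',n):n\Rightarrow n'\}$. Let $\Run$ be the conjunction of $\GG\FF p$, $\GG\FF\neg p$, $\theta[K_0,a]$ and
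\[
[\obs^*]\Big(\theta[K_0]\land\big(\theta[K_0,ab]\to\dia\obs\theta[K_\Rightarrow]\big)\land\big(\theta[K_0,ba]\to\dia\obs\theta[K_=]\big)\Big).
\]

\begin{lemma}\label{run}
Suppose $\pos(s)=(n_0,n_0)$ with $n_0\geq1$. Then $s,\sigma\vDash\Run$ iff the pattern of $\sigma$ is
\[
a^{n_1-n_0}b^{n_1-n_0}a^{n_2-n_1}b^{n_2-n_1}\cdots
\]
for some infinite sequence $n_0\Rightarrow n_1\Rightarrow\cdots$. In that case the diagonal values that $\pos$ takes as $\sigma$ is observed are exactly the pairs $(n_j,n_j)$.
\end{lemma}
\begin{proof}
Suppose $\Run$ holds. The pattern of $\sigma$ begins with $a$ and consists of infinitely many finite blocks. Since $\theta[K_0]$ holds throughout, the two implications take effect just before the last letter of each $a$-block and each $b$-block, respectively. So an $a$-block starting at $(n_j,n_j)$ ends at some $(n_{j+1},n_j)$ with $n_j\Rightarrow n_{j+1}$. The next $b$-block ends on the diagonal, hence at $(n_{j+1},n_{j+1})$.

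Conversely, suppose the pattern has the displayed form. Only the conjuncts $\theta[K_0,a]$ and $\theta[K_0]$ need checking. Since $n_{j+1}\leq Nn_j$, every value $(x,y)$ of $\pos$ satisfies $1\leq y\leq x\leq Ny$. Such a pair is in $\Psi(K_0)$: use a product of $y$ words $a^ib$ with $1\leq i\leq N$. The last claim is immediate from the form of the pattern.
\end{proof}

For a set $Y$ of control states, put $\ctl(Y)=\bigvee_{q\in Y}\theta[K_q]$. This is false when $\pos$ is off the diagonal. At $(n,n)$, for $n$ a code, it says that the coded control state is in $Y$.

\subsection{The Exact Degree}

For $X\subseteq\NN$, the \emph{hyperjump} $\HJ(X)$ is the set of $e$ such that, for every $f:\NN\to\NN$, the $e$th oracle Turing machine halts on empty input with oracles $X$ and $f$. We use Kleene's normal form theorem \cite[Ch.~16]{Rogers} in this version:
\begin{enumerate}[({F}1)]\setcounter{enumi}{3}
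\item From an arithmetical formula $\alpha(X,f,n)$ one can compute an index of a computable function $g$ such that, for all $X$ and $n$, $\forall f\,\alpha(X,f,n)$ holds iff $g(n)\in\HJ(X)$.
\end{enumerate}
Put $J_0=\emptyset$ and $J_{k+1}=\HJ(J_k)$, so that $J_1$ is $\Pi^1_1$-complete. The \emph{$\omega$th hyperjump} is $J_\omega=\{\dia{k,e}:e\in J_k\}$. The \emph{depth} of a formula is the greatest nesting of $\Dd$ in it.

\begin{lemma}\label{lower}
Uniformly in $k\geq0$, $J_{k+1}$ is many-one reducible to $S$-validity of formulas of depth at most $k$. The reduction uses one atom and only the mutations $\cor$ and $\ooo^*$.
\end{lemma}
\begin{proof}
Counter machines simulate Turing machines \cite{Minsky}, so there is a counter machine $\mathcal M$ that behaves as follows. Begun in state $\mathsf{start}$ with $e$ in its first counter, it clears the other counters and simulates the $e$th oracle machine. It visits a state $\mathsf{tick}$ once after each simulated step, and it blocks if the simulation halts. When a new value of $f$ is needed, it guesses one by a loop that avoids $\mathsf{tick}$, and records it for later queries. When asked whether $i\in X$, it puts $i$ in the first counter and guesses the answer by entering a state $\mathsf{yes}$ or a state $\mathsf{no}$.

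Call a run \emph{$X$-correct} if the first counter is in $X$ at each visit to $\mathsf{yes}$, and outside $X$ at each visit to $\mathsf{no}$. The values guessed along a run always extend to a total $f$. So $e\notin\HJ(X)$ iff $\mathcal M$ has an $X$-correct run on $e$ that visits $\mathsf{tick}$ infinitely often.

Take two disjoint copies of $\mathcal M$, with state sets $Y_0$ and $Y_1$, and read these indices modulo $2$. From every state of each copy, add a transition that does nothing and enters the start state of the other copy. Apply the previous subsection to the combined machine. Below, $\mathsf{tick}$, $\mathsf{yes}$ and $\mathsf{no}$ each stand for the set of both copies of that state. Define $B_0=p\land\neg p$ and
\begin{align*}
C_k&=\Run\land[\obs^*]\dia{\obs^*}\ctl(\mathsf{tick})\\
&\qquad\land\dia\obs[\obs^*]\Big(\neg\ctl(Y_k)\land\big(\ctl(\mathsf{yes})\to B_k\big)\land\big(\ctl(\mathsf{no})\to\neg B_k\big)\Big),\\
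B_{k+1}&=\Dd\neg C_k.
\end{align*}
Both $B_k$ and $C_k$ have depth $k$. Suppose $\pos(s)=(n,n)$, where $n$ codes a configuration with state $q$ and first counter $e$. We claim:
\begin{enumerate}[(i)]
\item If $q\in Y_{k+1}$, then for every $\sigma$, $s,\sigma\vDash B_k$ iff $e\in J_k$.
\item If $q\in Y_k$, then $s,\sigma\vDash C_k$ for some $\sigma$ iff $e\notin J_{k+1}$.
\end{enumerate}
Claim (i) is trivial for $k=0$, and (ii) for $k$ gives (i) for $k+1$. It remains to derive (ii) for $k$ from (i) for $k$.

By Lemma~\ref{run}, the suffixes satisfying $\Run$ describe the infinite runs from the coded configuration. The second conjunct of $C_k$ says that $\mathsf{tick}$ recurs. The third concerns all configurations after the first. It says that they lie outside $Y_k$, so the run enters the start state of $Y_{k+1}$ at once and continues as a run of $\mathcal M$ on $e$. By (i), the rest of that conjunct says that this run is $J_k$-correct. Such a run exists iff $e\notin\HJ(J_k)$, which proves (ii).

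Given $k$ and $e$, compute a code $n$ of a configuration with state in $Y_k$ and first counter $e$. By (ii), $e\in J_{k+1}$ iff $\theta[\{(ab)^n\}]\to\neg C_k$ is $S$-valid.
\end{proof}

The matching upper bound rests on the fact that $\Dd$ discards the old suffix. However deeply it is nested, it only ever defines a set of finite words.

\begin{lemma}\label{upper}
Uniformly in $k\geq0$, $S$-validity of formulas of depth at most $k$ is many-one reducible to $J_{k+1}$.
\end{lemma}
\begin{proof}
First let $S$ be finite. Code prefixes by numbers and suffixes by functions. For $A$ of depth at most $k$, we compute an arithmetical formula $\alpha_{A,k}$ such that $s,\sigma\vDash A$ iff $\alpha_{A,k}(J_k,\sigma,s)$. The construction is by induction on $k$ and then on $A$.

The Boolean, temporal and observation clauses need only number quantifiers. So does the mutation clause, since $\widehat\mu$ is computably enumerable uniformly in $\mu$. The formula $\Dd B$ holds at $\dia{s,\sigma}$ iff $\forall\tau\,\alpha_{B,k-1}(J_{k-1},\tau,s)$. By (F4) this is equivalent to $g(s)\in J_k$, for a computable $g$ that we can find. This completes the induction. Finally, $A$ is valid iff $\forall\sigma\forall s\,\alpha_{A,k}(J_k,\sigma,s)$, and (F4) turns this into a question about membership in $J_{k+1}$.

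Now let $S=\At$. The alphabet is uncountable, so we replace it. Let $T$ be the set of atoms of $A$, and put $\Delta=2^T\times\NN$. The \emph{label} of $x\in\Sigma$ is $x\cap T$, and the label of a member of $\Delta$ is its first component. Call $\sigma\in\Delta^\omega$ \emph{thin} if it omits infinitely many letters of each label. Interpret formulas at $\Delta$-points with thin suffixes, reading atoms from labels and letting $\Dd$ range over thin suffixes. Observation and mutation preserve thinness.

Say that a $\Sigma$-point and such a $\Delta$-point \emph{match} if their prefixes have equal length and some label-preserving bijection between the letters of their traces carries one trace to the other. Every point of either kind has a match. Indeed, $\Sigma$ has uncountably many letters of each label, while the countably many letters of a $\Sigma$-trace can be sent to letters of $\Delta$ with even second component.

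Matching points agree on LTL formulas over $T$, and observation preserves matching. A generator step on one side is matched by the same operation at the same position on the other. If the step introduces a letter already in the trace, use the corresponding letter. Otherwise use an unused letter with the same label, of which both sides have infinitely many. A change of suffix is matched by keeping the bijection on the letters of the prefix and sending the other letters injectively, with labels preserved, to letters outside the other prefix. On the $\Delta$ side we again choose even second components, which keeps the suffix thin.

By induction, matching points satisfy the same formulas over $T$. So $A$ is EDMon-valid iff it is valid in the $\Delta$ interpretation. Since $\Delta$ is countable and thinness is arithmetical, the argument for finite $S$ applies with all suffix quantifiers restricted to thin suffixes.
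\end{proof}

\begin{theorem}\label{degree}
Let $S$ be $\At$ or a finite nonempty subset of it. The set of $S$-valid formulas is many-one equivalent to $J_\omega$. For each $k\geq0$, the set of $S$-valid formulas of depth at most $k$ is many-one equivalent to $J_{k+1}$. Both statements remain true for formulas with one atom whose only mutations are $\cor$ and $\ooo^*$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lower} and~\ref{upper}. Their uniformity in $k$ gives the statement about $J_\omega$.
\end{proof}

For finite nonempty $S$, Theorems~\ref{tower} and~\ref{degree} classify every fragment obtained by restricting which types of star may occur. Validity is equivalent to $J_\omega$ if the type $\{\ooo\}$ is permitted, and is \textsc{Tower}-complete otherwise.

We end with axiomatization. An \emph{effective infinitary calculus} is a computably enumerable set of rule instances. Each consists of a conclusion and an index for a computably enumerable set of premises, which may be empty or infinite. This covers ordinary effective Hilbert systems as well as those with $\omega$-rules for the stars.

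\begin{coro}
No effective infinitary calculus derives exactly the EDMon-valid formulas. None is even sound and complete for the formulas of depth at most one.
\end{coro}
\begin{proof}
A formula is derivable iff it belongs to every set closed under the rule instances. This is a $\Pi^1_1$ condition. By (F4), the complement of $J_1$ reduces to $J_2$, and hence to validity at depth at most one. That complement is $\Sigma^1_1$-complete, so it is not $\Pi^1_1$.
\end{proof}

\section{Conclusion}

Over finitely many atoms, the stars of EDMon fall into three groups. The nonexceptional ones allow every LTL trigger condition to be converted into an optimal LTL surrogate. Unbounded pure stutter (in either or both directions) and unbounded pure corruption can take us outside LTL, but remain within reach of automata. Unbounded pure reordering makes validity as hard as the $\omega$th hyperjump.

Some finer questions remain open here. Our classification is by stars, and a compound mutation can be well behaved although it contains an exceptional one. For example, $\cor^*;\loss^*$ denotes the same relation as the tame $(\cor\cup\loss)^*$. We have not characterized all such mutations, and we do not know whether the existence of a weakest surrogate is decidable when scrambles are present. Nor have we classified the scramble-free fragments over $\At$ that use $\st^-$, where formulas can compare letters from an infinite alphabet.

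\end{document}
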